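# Nearly Linear Memory Growth in Online Learning with Kernels via Greedy Sparse Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Parsimonious online learning with kernels (POLK) follows each functional stochastic gradient step with greedy pruning. A constant pruning budget on a compact domain is held to keep its dictionary bounded, by an argument that examines the steps at which the dictionary grows. We ask what happens at the steps in which a new point displaces old ones. A point that displaces $k$ others can lie exponentially close, in $k$, to the span of those that remain, but no closer. We use this to show that the finite-memory guarantee is false. For one smooth kernel on a cube, and all sufficiently small step-sizes, POLK can be made to hold $t/(\log t)^{O(1)}$ of its first $t$ samples. For the same kernel, the dictionary is almost surely unbounded under every i.i.d. source of full support. Conversely, POLK holds $O(t/\log t)$ samples for every Hölder continuous kernel and every stream. Changing only the first deletion of each pruning call restores bounded memory.

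## 1. Introduction

Stochastic gradient descent in a reproducing kernel Hilbert space $\mathcal H$ minimizes a regularized risk

$$\mathbb E\,[\ell(f(x),y)]+\tfrac{\lambda}{2}\|f\|^2$$

at the price of one stored point per sample (Kivinen et al., 2004). POLK, due to Koppel, Warnell, Stump and Ribeiro (2016), lowers this price by greedily deleting stored points after every step until an error budget $\epsilon$ is spent. Its central guarantee, Theorem 3 of that paper, concerns a constant step-size $\eta$ and budget $\epsilon=K\eta^{3/2}$. It asserts that the number $M_t$ of stored points, called the model order, is bounded in $t$.

A POLK step can discard the new point, add it, or keep it in place of one or more old points. We call the last case an *exchange step*. How redundant can a point admitted by an exchange step be, and how many such points can accumulate? The answer determines the worst-case memory of the method.

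### 1.1 Context

Classical sparsification rules admit a point only if its feature vector is far from the span of the dictionary (Engel et al., 2004; Orabona et al., 2009). Compactness then bounds the dictionary, and spectral information gives sharper bounds (Sun et al., 2012; Li and Liao, 2023). POLK differs from these rules in two respects.

1. It has no admission test. A new point stays as long as some other point is cheaper to delete.
2. It refits the weights after each deletion, so the weight of the new point can increase while the others are removed.

Koppel et al. (2016) show that the new point is far from the dictionary when $M_{t+1}=M_t+1$. Their packing argument then uses this separation for all stored points, including those admitted by exchange. The strongest quantitative form of the guarantee that we know is $M_t=O((\eta/\epsilon)^p)$ for Lipschitz kernels on compact subsets of $\mathbb R^p$ (Bedi et al., 2019, Lemma 1; see also Koppel et al., 2019). The same packing argument is used for related algorithms (Pradhan et al., 2019; Chakraborty et al., 2020). We know of no earlier analysis of exchange steps.

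Our starting point is an observation of Leamer (1975): dropping a regressor cannot reverse the sign of a more significant one. The same inequality shows that a greedy deletion at most doubles a weight. Repeated doubling resembles element growth in Gaussian elimination with partial pivoting (Wilkinson, 1961). The difficulty here is that the configurations causing this growth must be built by POLK itself, from one compact set of features, while regularization shrinks every weight.

### 1.2 Contributions

We show that the worst-case model order of POLK for smooth kernels is $t/(\log t)^{\Theta(1)}$. The upper bound is Theorem 1, which also identifies cases in which the model order is bounded. The lower bound is Theorem 2, our main result. It refutes both the finite-memory theorem and the bound $O((\eta/\epsilon)^p)$, even for i.i.d. data. Theorem 3 gives a simple repair.

Section 2 fixes notation, Section 3 describes exchange steps and the repair, and Section 4 states the results. Proofs are in the appendices.

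## 2. Greedy Pruning in Reproducing Kernel Hilbert Spaces

Let $\kappa$ be a continuous kernel on a compact set $\mathcal X\subset\mathbb R^p$, with feature map $\phi(x)=\kappa(x,\cdot)$. Let the loss be $C$-Lipschitz, and put

$$q=1-\eta\lambda\in(0,1),\qquad \delta=\frac{\epsilon}{\eta C}.$$

A *dictionary* $D$ is a finite family of vectors, called *atoms*. We write $\mathcal H_D$ for its span and $\Pi_D$ for the orthogonal projection onto $\mathcal H_D$.

A *state* is a pair $(D,f)$ with $f\in\mathcal H_D$. POLK starts from $(\emptyset,0)$. On receiving $(x,y)$ it forms

$$\tilde f=qf+v,\qquad v=-\eta\,\ell'(f(x),y)\,\phi(x),$$

and appends the *newcomer* $\phi(x)$ to $D$, giving $\tilde D$. For $I\subset\tilde D$ let

$$\operatorname{res}(I)=\operatorname{dist}(\tilde f,\mathcal H_{\tilde D\setminus I}).$$

Pruning is by destructive kernel orthogonal matching pursuit (KOMP), adapted from Vincent and Bengio (2002). Starting from $I=\emptyset$, it finds an atom $\psi\notin I$ minimizing $\operatorname{res}(I\cup\{\psi\})$. If this value is at most $\epsilon$, it adds $\psi$ to $I$ and repeats; otherwise it stops. The new state is $(\tilde D\setminus I,\ \Pi_{\tilde D\setminus I}\tilde f)$. The model order $M_t$ is the size of the dictionary after $t$ samples.

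We resolve ties by deleting the newcomer when possible, which keeps the dictionary linearly independent. The lower bound holds for every tie-breaking rule.

The natural measure of capacity is the following. Let $N(r)$ be the largest length of a sequence in $\phi(\mathcal X)$ each of whose members is at distance greater than $r$ from the span of its predecessors. It is finite for $r>0$, being at most a packing number.

**Example 1 (Huber regression).** Take labels in $[-1,1]$ and

$$\ell'(s,y)=\max\{-1,\min\{1,s-y\}\}.$$

This loss is convex and $1$-Lipschitz, with Lipschitz derivative. If $\kappa(x,x)=1$, induction gives $\|f_t\|\le1/\lambda$, so the projected stochastic gradients are bounded. All four assumptions of Koppel et al. (2016) therefore hold.

## 3. Algorithm Development

### 3.1 Exchange Steps

The newcomer enters with weight at most $\eta C$. If nothing is deleted, it must therefore be at distance greater than $\delta$ from $\mathcal H_D$. After $k$ deletions its weight can be exponentially larger, and the guaranteed separation is only $2^{-k-1}\delta$.

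Such a step lowers the model order, so it may appear harmless. However, the deleted atoms can be rebuilt in the same places, and each repetition can admit another atom that no packing bound at scale $\delta$ accounts for. These atoms can in turn be spent to admit still more redundant ones. Appendix C carries out this recursion.

### 3.2 Model Order Control via the Order of Deletion

The recursion is blocked if the newcomer is examined before its weight can grow.

> **Algorithm 1 (Newcomer-first KOMP).**
> 1. If $\operatorname{res}(\{\phi(x)\})\le\epsilon$, set $I=\{\phi(x)\}$. Otherwise set $I=\emptyset$.
> 2. Continue KOMP from $I$, with the same $\tilde f$ and the same total budget.

The first line is a projection test of the kind used by Engel et al. (2004) and Orabona et al. (2009). The second keeps the ability of POLK to remove obsolete atoms. The test uses a residual that KOMP computes anyway.

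## 4. Model Order Analysis

### 4.1 Sublinear Growth

We begin with what remains true of the original algorithm. For $0<\theta<1$, let $B_t(\theta)$ be the number of the first $t$ pruning calls whose final residual exceeds $\epsilon\sqrt{1-\theta^2}$.

**Theorem 1.** *Under Assumptions 1 and 2, POLK satisfies the following on every data stream.*

1. *For every integer $k\ge0$, we have $M_t\le N(2^{-k-1}\delta)+t/(k+1)$.*
2. *If $N(2^{-n-1}\delta)\le n$ for some integer $n$, then $M_t\le n$ for all $t$.*
3. *For every $\theta\in(0,1)$, we have $M_t\le N(q\theta\delta/2)+B_t(\theta)$.*

*In particular $M_t=o(t)$, and $M_t=O(t/\log t)$ if $\kappa$ is Hölder continuous. For the Gaussian kernel $M_t=O(t^{p/(p+1)})$, and $M_t$ is bounded if $p=1$.*

**Proof.** See Appendix B. ∎

Part 3 is a bound that can be monitored during a run. It shows that excessive growth requires many calls that use almost exactly their whole budget.

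### 4.2 Nearly Linear Growth

For smooth kernels in general, the bound $O(t/\log t)$ can be improved only in the power of the logarithm.

**Theorem 2.** *There are constants $b,c>0$, a dimension $p$, and a $C^\infty$ positive semidefinite kernel on $\mathcal X=[-1,1]^p$, with $\kappa(x,x)=1$ and $\kappa\ge1/2$, such that the following holds. Run POLK with the Huber loss and any parameters satisfying*

$$0<\eta\le c,\qquad 0<\eta\lambda\le c,\qquad 0<\epsilon\le c\eta.$$

1. *There is a stream in $\mathcal X\times[-1,1]$ for which $M_t\ge t/(\log t)^b$ for all large $t$.*
2. *If the samples are i.i.d. from any distribution with support $\mathcal X\times[-1,1]$, then $\sup_tM_t=\infty$ almost surely.*

**Proof.** See Appendix C. ∎

For any fixed $K,\lambda>0$, the hypotheses include the budget $\epsilon=K\eta^{3/2}$ for all small $\eta$.

The dictionaries in the proof are the edges of polygonal paths from a point of length about one to the origin, through distant vertices. Every edge is needed to represent the starting point, so one small update protects arbitrarily many edges from decay. The main operation cuts a chain of geometrically growing edges and lets KOMP unravel it, which multiplies the weight of a tiny newcomer exponentially.

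### 4.3 Model Order Control

**Theorem 3.** *Under Assumptions 1 and 2, POLK with Algorithm 1 satisfies $M_t\le N(\delta)$ on every stream. For the Gaussian kernel, as $\delta\to0$,*

$$\sup_tM_t=O\!\left(\Big(\frac{\log(1/\delta)}{\log\log(1/\delta)}\Big)^{p}\right).$$

*Each iterate is an orthogonal projection of $\tilde f$ and lies within $\epsilon$ of it.*

**Proof.** See Appendix D. ∎

The last sentence lists the only properties of pruning used in the descent analysis of Koppel et al. (2016). Table 1 summarizes the results.

| Kernel | POLK | POLK with Algorithm 1 |
|---|---|---|
| Continuous | $o(t)$ | at most $N(\delta)$ |
| Hölder or $C^\infty$, worst case | $t/(\log t)^{\Theta(1)}$ | at most $N(\delta)$ |
| Gaussian, $p=1$ | bounded | polylogarithmic in $1/\delta$ |
| Gaussian, $p\ge2$ | $O(t^{p/(p+1)})$ | polylogarithmic in $1/\delta$ |

*Table 1: Model order with constant step-size and budget.*

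## 5. Discussion

A fixed error budget on a compact domain does not bound the memory of greedy pruning. The order of deletion matters, and a single choice in that order separates bounded memory from nearly linear memory.

This does not conflict with the small dictionaries observed in experiments. Our stream is finely tuned, the constant $c$ is very small, and the unboundedness under i.i.d. sampling comes from rare excursions. The kernel is built for the purpose and is neither translation invariant nor strictly positive definite.

We have not determined whether the original algorithm has bounded memory for the Gaussian kernel in dimension two or more. The exact power of the logarithm also remains open. For related algorithms that rely on the same packing argument, we claim only that exchange steps need separate treatment.

## Appendix A. Technical Assumptions and Auxiliary Results

**Assumption 1.** The set $\mathcal X\subset\mathbb R^p$ is compact and $\kappa$ is continuous.

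**Assumption 2.** The loss is convex, differentiable and $C$-Lipschitz in its first argument, and $0<\eta\lambda<1$.

For an independent dictionary $D$ and $f=\sum_\psi w_\psi\psi$, define

$$\operatorname{cost}_\psi(f)=\operatorname{dist}(f,\mathcal H_{D\setminus\psi})=|w_\psi|\operatorname{dist}(\psi,\mathcal H_{D\setminus\psi}).$$

Each deletion increases the squared residual by the squared cost of the deleted atom in the current approximation. Thus KOMP always deletes an atom of least cost.

A *certificate* for $\psi$ is a vector $G$ orthogonal to the other atoms with $\langle G,\psi\rangle=1$. It gives $\operatorname{cost}_\psi(f)\ge|w_\psi|/\|G\|$, with equality if $G\in\mathcal H_D$.

**Lemma 1 (cf. Leamer, 1975).** *Deleting an atom of least cost from an independent dictionary multiplies each remaining weight by a factor in $[0,2]$.*

**Proof.** Let $Q$ be the inverse Gram matrix. Atom $i$ has cost $|w_i|/\sqrt{Q_{ii}}$, and deleting atom $j$ subtracts $w_jQ_{ij}/Q_{jj}$ from $w_i$. If $j$ has least cost, then

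$$\frac{|w_jQ_{ij}|}{Q_{jj}}\le\frac{|w_j|}{\sqrt{Q_{jj}}}\sqrt{Q_{ii}}\le|w_i|.\qquad∎$$

**Lemma 2.** *Let $D\cup\{v\}$ be independent and $\tilde f=qf+v$. If an atom $\psi\in D$ is a cheapest first deletion, then*

$$q\operatorname{cost}_\psi(f)\le2\operatorname{dist}(v,\mathcal H_{D\setminus\psi}).$$

**Proof.** Write $s$ for the distance on the right. After $\psi$ is deleted, $v$ has weight $w\in[0,2]$. The residual vector equals $qf+(1-w)v$ modulo $\mathcal H_{D\setminus\psi}$. Hence

$$q\operatorname{cost}_\psi(f)-s\le\operatorname{res}(\{\psi\})\le\operatorname{res}(\{v\})\le s.\qquad∎$$

**Lemma 3.** *As $r\to0$, we have $N(r)=O(r^{-2p/\alpha})$ if $\kappa$ is $\alpha$-Hölder. For the Gaussian kernel, $N(r)=O\big((\log(1/r)/\log\log(1/r))^p\big)$.*

**Proof.** The first bound is a packing bound, since $\|\phi(x)-\phi(x')\|^2=O(|x-x'|^\alpha)$.

For the second we use the determinant argument of DeVore et al. (2013). Suppose the unit vectors $\phi(x)$ all lie within $\sigma$ of a subspace of dimension $n$. In the Gram matrix of any $2n$ of them, the largest $n$ eigenvalues sum to at most $2n$ and the others to at most $2n\sigma^2$. Its determinant is therefore at most $(4\sigma^2)^n$. A sequence of length $2n$ counted by $N(r)$ has Gram determinant greater than $r^{4n}$. So $\sigma\le r^2/2$ implies $N(r)<2n$.

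Keeping the Taylor features of degree less than $j$ gives $n\le j^p$ and $\sigma^2\le s^j/j!$, where $s$ depends on the domain and bandwidth. Thus $j=O(\log(1/r)/\log\log(1/r))$ suffices. ∎

## Appendix B. Proof of Theorem 1

Suppose a newcomer survives a call that deletes $k$ old atoms. Let $s$ be its distance from the span of the surviving old atoms. By Lemma 1, its cost after $i\le k$ deletions is at most $2^i\eta Cs$. This also bounds the cost of the next greedy deletion. Since the call stopped,

$$\epsilon^2<\sum_{i=0}^k4^i(\eta Cs)^2,\qquad\text{so}\qquad s>2^{-k-1}\delta.\tag{1}$$

List the atoms present at time $t$ in order of arrival. The predecessors of each atom survived the call that admitted it. By (1), at most $N(2^{-k-1}\delta)$ of the atoms were admitted by calls with at most $k$ deletions. At most $t/(k+1)$ calls delete more than $k$ atoms. This proves part 1.

If the model order has never exceeded $n$, then no call up to and including the next deletes more than $n$ old atoms. Part 2 follows by induction.

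After a call not counted by $B_t(\theta)$, every cost exceeds $\theta\epsilon$. Suppose the next newcomer survives. If nothing is deleted, then $s>\delta$. Otherwise Lemma 2 gives $q\theta\epsilon<2\eta Cs$. Counting as before proves part 3.

Finally, letting $k\to\infty$ slowly in part 1 gives $o(t)$. For Hölder kernels, use Lemma 3 with $k=\lfloor(\alpha/4p)\log_2t\rfloor$. For the Gaussian kernel, take $k=\lceil t^{1/(p+1)}\rceil$. When $p=1$, Lemma 3 gives $N(2^{-n-1}\delta)=o(n)$, so part 2 applies. ∎

## Appendix C. Proofs Leading to Theorem 2

We first work in an abstract Hilbert space $\mathcal E$ with budget $\epsilon=1$, and construct the kernel in Section C.5. To *feed* $v$ is to append it to the dictionary and prune $qf+v$. An atom is identified with its positive multiples. We fix $A=100$ and take $0.999\le q<1$. The word *bounded* always refers to an absolute constant.

A step is *forced* if $D\cup\{v\}$ is independent and there is a set $I$ with these two properties:

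- $\operatorname{res}(I)<1$;
- every greedy sequence of deletions with residual at most $1$, with ties broken arbitrarily, stays inside $I$.

KOMP then deletes exactly $I$. Every step below is forced.

### C.1 Paths

Put $L_m=2^{2^{m+3}}$ for $m\ge1$, so that $L_1=2^{16}$ and $L_{m+1}=L_m^2$. Let

$$\mathcal E=V\oplus\mathbb R\omega\oplus Z,\qquad Z=Z'\oplus Z_1\oplus Z_2\oplus\cdots,$$

where $\dim V=4$ and $\|\omega\|=1$.

The space $Z_m$ has an orthogonal basis consisting of two vectors $a_m,b_m$ of length $L_m$ and unit vectors $z_{m,i}$, $1\le i\le L_m$. We put $a_0=0$. The space $Z'$ has an orthonormal basis $z'_{m,i}$, where $m\ge3$ and $1\le i\le n_m:=2^{\sqrt{L_{m-2}}}$.

We call $z_{m,i}$ and $z'_{m,i}$ *fresh directions of level $m$*, and assign to them the numbers

$$J(z_{m,i})=4^{m+2},\qquad J(z'_{m,i})=L_{m-2}/8,\qquad\theta(z)=2^{-J(z)}L_{m+1}<\tfrac1{100}.$$

The *generators* are an orthonormal basis of $V$, the vector $\omega$, and the vectors

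$$a_m/L_m^2,\qquad b_m/L_m^2,\qquad\theta(z)z,\qquad\Gamma_m.$$

Here $\Gamma_m\in Z$ is defined in (6) and has norm $O(1/L_m)$. The generators do not depend on $q$, and the choices above give

$$\sum_{\text{generators }g}\|g\|^s<\infty\qquad\text{for every }s>0.\tag{2}$$

A vector is *affordable* if it is a combination of boundedly many generators with bounded coefficients. Lemma 8 checks affordability directly at every level, so these bounds do not accumulate in the recursion.

A list $(\bar u_i)$ in $Z$ is *$\xi$-steep* if $\sum|c_i|\le\xi\|\sum c_i\bar u_i\|$ for all scalars $c_i$. We use the following rule.

> **(S)** If $\zeta\ne0$ is orthogonal to a $\xi$-steep list, then appending $\zeta$ or $\bar u_j+\zeta$ gives a $(\xi+2/\|\zeta\|)$-steep list.

Indeed, the new coefficient in a combination $y$ has modulus at most $\|y\|/\|\zeta\|$. The old coefficients are then bounded by applying steepness to the component of $y$ orthogonal to $\zeta$.

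An *output* is a vector $o$ within $1/100$ of a designated unit vector $\bar o\in V$. Outputs are *transversal* if their designated vectors are orthogonal.

For $m\ge0$, an *$m$-path* $P=[o;m;\mathbf u]$ is a sequence of vertices

$$o,\ o+a_1,\ \dots,\ o+a_m,\ u_1,\ \dots,\ u_n,\ 0$$

with output $o$ and possibly empty *tail* $\mathbf u=(u_1,\dots,u_n)$, such that:

- each $u_i$ is within $3$ of a designated *nominal vertex* $\bar u_i\in Z$;
- the list $(\bar u_i)$ is $10/L_{m+1}$-steep;
- $o$ and all $u_i,\bar u_i$ are orthogonal to $\omega,Z_1,\dots,Z_m$.

By (S), an $m$-path with $m\ge1$ is also the $(m-1)$-path $[o;m-1;(o+a_m,\mathbf u)]$, with new nominal vertex $a_m$. In particular, the nominal versions of all interior vertices form a $1/100$-steep list.

An *edge* is a vertex minus its successor. The edges sum to $o$. We identify $P$ with the dictionary of its edges.

**Lemma 4.** *Let $P$ be a path with output $o$, and let $o,o_1,o_2$ be pairwise transversal. For $j=1,2$ let*

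$$v_j=o_j-\sum_{\psi\in P}t_{j\psi}\psi,\qquad t_{j\psi}\in\{0,1,2\}.$$

*Then each member of $P\cup\{v_1,v_2\}$ is at distance at least $1/4$ from the span of the others.*

**Proof.** Rewrite a combination of these vectors as

$$y=\alpha_0o+\alpha_1o_1+\alpha_2o_2+\sum c_iu_i,$$

where $u_i$ now ranges over all interior vertices. Let $S=\sum|\alpha_j|$ and $S'=\sum|c_i|$. Each vertex is a sum of distinct edges, so each original coefficient has modulus at most $2(S+S')$. Passing to the designated vectors gives

$$\|y\|\ge\max\{S/\sqrt3,\,100S'\}-S/100-3S'\ge(S+S')/2.$$

For the last inequality, bound the maximum below by its average with weights $0.9$ and $0.1$. Thus every original coefficient has modulus at most $4\|y\|$. ∎

A path $P'$ is a *neighbor* of $P$ if their outputs $o',o$ are transversal and every edge of $P'$, except one *new edge* $v$, is an edge of $P$ or twice such an edge. Then

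$$v=o'-\sum_{\psi\in P}t_\psi\psi,\qquad t_\psi\in\{0,1,2\},\tag{3}$$

so Lemma 4 applies to $P\cup P'=P\cup\{v\}$. We use the states

$$\langle P\rangle=(P,Ao),\qquad\langle P,P'\rangle=(P\cup P',A(o+o')).$$

All their costs are at least $A/4$.

### C.2 Steering and Deleting

A state is *stable* if its weights are positive and its costs exceed $1$. For a fixed dictionary this is a convex condition.

**Lemma 5 (Steering).** *Let $D\perp\omega$. Let $y,y'$ be affordable, with $(D,\Pi_Dy)$ and $(D,\Pi_Dy')$ stable. If $1-q$ is small enough, boundedly many steps with affordable newcomers lead from the first state to the second. Each step deletes only its newcomer.*

**Proof.** We may assume $y,y'\perp\omega$. Divide the segment from $y$ to $y'$ by points $y_s$ into at least ten pieces, each of length at most $1/10$. Feed the vectors

$$y_{s+1}-qy_s+\omega/10.$$

They have norm at most $1/4$ when $1-q$ is small. By Lemma 2 the newcomer is the only cheapest first deletion. Deleting it gives $\Pi_Dy_{s+1}$. That state is stable, so KOMP stops. ∎

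In the next two lemmas, all outputs are assumed affordable.

**Lemma 6.** *Suppose one of $P,P'$ is a neighbor of the other, and exactly one atom $\psi$ of $P\cup P'$ is not in $P'$. Then boundedly many steps with affordable newcomers lead from $\langle P,P'\rangle$ to $\langle P'\rangle$.*

**Proof.** By Lemma 4, there is $\alpha\in(0,5)$ such that the cost of $\psi$ in $\alpha o+Ao'$ lies in $(1,1/q)$. All other costs are at least $A/4$. Steer to this function, and feed $\tau\omega$ with $\tau>0$ small. KOMP deletes the newcomer, then $\psi$, and stops. The result is the stable state $(P',\Pi_{P'}(q\alpha o+qAo'))$. Steer to $Ao'$. ∎

### C.3 Admitting an Exponentially Small Atom

Let $m\ge1$. Let $P=[o;m;\mathbf u]$, and let the $m$-path $P'$ be a neighbor of $P$ with output $o'$ and new edge $v$. Put

$$k=L_m,\qquad r_i=A(2/3)^{i+1}\quad(-1\le i\le k),\qquad d=d_m=r_k\le2^{-L_m/2}.$$

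Also put $u_*=o+a_m$ and

$$R=2^{4^{m+2}},\qquad W_i=L_{m+1}R^{i-1},\qquad\zeta_i=W_iz_{m,i}\quad(1\le i\le k).$$

Since $\dim V=4$, there is a unit vector $o''\in V$ orthogonal to $\bar o$, $\bar o'$ and $o'-\Pi_Po'$. By (S),

$$P''=[o'';\,m-1;\,(u_*+\zeta_1,\dots,u_*+\zeta_k,u_*,\mathbf u)]\tag{4}$$

is an $(m-1)$-path. The path $P$ is a neighbor of $P''$, with new edge $a_{m-1}-a_m$.

**Lemma 7.** *If $d_mv$ is affordable and has norm at most $1$, then boundedly many steps with affordable newcomers lead from $\langle P'',P\rangle$ to $\langle P,P'\rangle$.*

**Proof.** Write $\equiv$ for equality modulo $\mathcal H_P$, and $|y|=\operatorname{dist}(y,\mathcal H_P)$. The edges of $P''$ outside $P$ form the *chain*

$$\psi_0=o''+a_{m-1}-u_*-\zeta_1\equiv o''-\zeta_1,\qquad\psi_i=\zeta_i-\zeta_{i+1}\ \ (0<i<k),\qquad\psi_k=\zeta_k.$$

The vectors $\zeta_i$ and $\omega$ are orthogonal to $\mathcal H_P$, $o'$ and $o''$.

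*Certificates.* Let

$$g'=\frac{o'-\Pi_Po'}{|o'|^2},\qquad g''=\frac{o''-\Pi_Po''}{|o''|^2}.$$

Both have norm at most $4$ by Lemma 4, and $\|g''\|\ge1$. By the choice of $o''$, the vector $g'$ is orthogonal to the chain, and $g''\perp o'$.

Put $\mu_0=\|g''\|^2$ and $\mu_i=W_i^{-2}$ for $i\ge1$. Let $\mu_{>j}=\sum_{i>j}\mu_i$ and $\mu=\mu_0+\mu_{>0}$. The vectors

$$G_j=g''+\sum_{1\le i\le j}\mu_i\zeta_i$$

lie in $\mathcal H_{P\cup P''}$ and are orthogonal to $\mathcal H_P$ and $o'$. They satisfy $\langle G_j,\psi_i\rangle=\mathbf 1\{i=j\}$ and $\|G_j\|^2=\mu-\mu_{>j}$.

For $\psi\in P$, let $G_\psi$ be its dual vector in the basis $P\cup P''\cup\{o'\}$. Lemma 4, applied to $P''$, gives $\|G_\psi\|\le4$.

*An auxiliary atom.* Let $\beta=(1-\nu)\sqrt\mu$, with $\nu\in(0,1-q)$ chosen below. Define

$$\gamma_i=\frac{q\beta\mu_{>i}}{\mu(r_i-d)}\psi_i\ \ (0\le i<k),\qquad\gamma_k=\tau\omega,\qquad\gamma=\sum_{i=0}^k\gamma_i,\qquad h=o'-\gamma.$$

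For $i<k$, both $|\psi_i|/W_{i+1}$ and $\mu_{>i}W_{i+1}^2$ lie in $[1,1.001]$. We also have $\beta\le\mu$, $r_0/(r_0-d)\le3$ and $\|\psi_0\|\le2W_1$. For $i\le k-2$ we have $(r_i-d)/(r_{i+1}-d)\le5/2$. Hence, for a small $\tau>0$ independent of $\nu$,

$$|\gamma_{i+1}|\le|\gamma_i|/30,\qquad r_0|\gamma_0|\le4/W_1,\qquad A\|\gamma\|\le1.\tag{5}$$

The vector

$$\Gamma_m=\sum_{i<k}\frac{\mu_{>i}}{r_i-d}\psi_i-\frac{\mu_{>0}}{r_0-d}(o''-o)\tag{6}$$

lies in $Z$, depends only on $m$, and has norm $O(1/W_1)$. It follows that $\gamma$ and $h$ are affordable.

*Cutting the chain.* Steer to $Ao+(\beta/q)o''$. This state is stable: the edge $\psi_j$ costs $\beta/(q\|G_j\|)\ge(1-\nu)/q>1$, and the edges of $P$ cost at least $A/4$.

Feed $Bh$, where $B=(A-d)/q$. The certificates $G_\psi$ and $g'$ show that the edges of $P$ and the atom $h$ cost more than $20$. Since $G_k\perp h$, the edge $\psi_k$ costs exactly $\beta/\sqrt\mu=1-\nu$.

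For $j<k$, the vector $G_j+\langle G_j,\gamma\rangle g'$ is a certificate for $\psi_j$. We have

$$\langle G_j,\gamma\rangle=|\gamma_j|/|\psi_j|\le|\gamma_j|\sqrt{\mu_{>j}}.$$

So the squared norm of this certificate is at most $\mu-\mu_{>j}+16|\gamma_j|^2\mu_{>j}<\mu$. Thus $\psi_k$ is the unique cheapest atom and is deleted.

This subtracts $\beta G_k/\mu$ from the function. Since $o''\equiv\sum_i\psi_i$ and $G_k\equiv\sum_i(\mu-\mu_{>i})\psi_i$, the result is

$$f=qAo+\beta o''+Bh-\frac\beta\mu G_k\ \equiv\ Bh+\frac\beta\mu\sum_{i<k}\mu_{>i}\psi_i.\tag{7}$$

The costs of the remaining atoms have positive limits as $\nu\to0$, while the unused budget tends to zero. Choose $\nu$ so small that KOMP stops here.

*Unravelling the chain.* Feed $dv$. By (3), $v\equiv o'=h+\gamma$. The enlarged dictionary is independent because $\tau\ne0$, and (7) gives

$$\tilde f=qf+dv\equiv Ah+\sum_{i=0}^kr_i\gamma_i.\tag{8}$$

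Consider any greedy sequence of deletions with residual at most $1$.

First, it deletes no edge $\psi$ of $P$. By Lemma 1 the weight of $v$ stays nonnegative, and by (3) we have $-2\le\langle G_\psi,v\rangle\le0$. Also $G_\psi$ is orthogonal to every atom other than $\psi$ and $v$. If $\psi$ were deleted, the inner product of the residual vector with $G_\psi$ would be at least

$$\langle G_\psi,\tilde f\rangle\ge q(qA-4)-2d>4.$$

Here we used (7) and $\|\beta G_k/\mu\|<1$. The residual would then exceed $1$.

Second, it does not delete $v$. If $h$ is already deleted, then deleting $v$ leaves residual at least $\langle g',\tilde f\rangle/4=A/4$. So suppose only chain edges have been deleted. Let $j$ be the smallest index among them, with $j=k$ if there are none. We compare two choices.

- *Delete $\psi_{j-1}$, or delete $h$ if $j=0$.* Give $v$ the weight $r_{j-1}$, recalling that $r_{-1}=A$. This cancels the coefficient of the deleted atom in (8). By (5), the residual is at most

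$$\sum_{i\ge j}(r_{j-1}-r_i)|\gamma_i|\le\Big(\frac12+\frac32\cdot\frac1{29}\Big)r_j|\gamma_j|<0.6\,r_j|\gamma_j|.\tag{9}$$

- *Delete $v$.* Let $y=-\mu_{>j}^{-1/2}\sum_{i>j}\mu_i\zeta_i$ if $j<k$, and $y=\omega$ if $j=k$. This unit vector is orthogonal to $\mathcal H_P$, to $o'$, and to every $\gamma_i$ with $i\ne j$. It satisfies $\langle y,\gamma_j\rangle\ge0.99|\gamma_j|$. The vector $y+\langle y,\gamma_j\rangle g'$ has norm at most $1.01$ and is orthogonal to all remaining atoms, including $h$. Testing (8) against it shows that the residual is at least $0.98\,r_j|\gamma_j|$.

Thus $v$ is not a cheapest deletion.

Finally, (9) with $j=0$ shows that deleting $h$ and the whole chain leaves residual less than $1$. The step is therefore forced, and the new dictionary is $P\cup P'$.

Since $G_k\perp\mathcal H_{P\cup P'}$, the new function is the projection of the affordable vector

$$q^2Ao+q\beta o''+qBh+dv.$$

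By (5), this vector is within $10$ of $A(o+o')$. The state is therefore stable, and we steer to $\langle P,P'\rangle$. ∎

### C.4 The Recursion

We define two basic procedures on $m$-paths.

- $\mathrm{Insert}_m$ leads from $\langle P\rangle$ to $\langle P,P'\rangle$, where $P'$ is a neighbor of $P$.
- $\mathrm{Push}_m(u)$ leads from the state of $[o;m;\mathbf u]$ to that of $[o;m;(u,\mathbf u)]$, where both are $m$-paths.

The target $u$ of a push is always $o+a_{m+1}$, $o+a_{m+1}+b_{m+1}$ or $b_{m+1}$. Its nominal vertex is obtained by omitting $o$. Below, $e,e'\in V$ are orthonormal vectors orthogonal to $\bar o$.

**Exchanges.** If a neighbor $P'$ has as many edges as $P$, then $\mathrm{Insert}_m$ followed by Lemma 6 leads from $\langle P\rangle$ to $\langle P'\rangle$. We use two types of exchange, each replacing $o$ by a transversal output $o'$.

- Type I keeps the tail fixed. The new edge is the one leaving $o'+a_m$. We may at the same time double all tail edges preceding a vertex $u_*$, keeping $u_*$ and its successors fixed.
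- Type II replaces $u_1$ by $u_1+o'-o$. The new edge is the one leaving this vertex.

Two exchanges of type I, through the outputs $o\to e\to o$, perform such a *doubling* and restore the output.

For $\|\Delta\|\le1/100$, exchanges of types I, II, II, I through the outputs

$$o\to e\to e'\to e+\Delta\to o$$

replace $u_1$ by $u_1+\Delta$ and change nothing else. We call this a *slide* by $\Delta$.

**Level zero.** For $\mathrm{Insert}_0$, feed $Av$. By Lemma 4 nothing is deleted and the state is stable. Steer to $\langle P,P'\rangle$.

For $\mathrm{Push}_0(u)$, let $P'=[e;0;(u,\mathbf u)]$, of which $P$ is a neighbor. Feed $A$ times each of the two edges of $P'$ outside $P$. Again nothing is deleted. Steer to $\langle P,P'\rangle$, apply Lemma 6, and exchange the output back to $o$.

**Level $m\ge1$.** Here all slides and exchanges are of level $m-1$.

For $\mathrm{Push}_m(u)$, regard the path as an $(m-1)$-path. Move its first tail vertex from $o+a_m$ to $u$ by $L_{m+1}^2$ equal slides. Then call $\mathrm{Push}_{m-1}(o+a_m)$.

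The auxiliary procedure $\mathrm{Append}_m(z)$ takes an unused fresh direction $z$ of level $m$. It acts on an $(m-1)$-path with a base vertex $u_*$, which is either $o+a_m$ or the terminal vertex $0$.

1. Call $\mathrm{Push}_{m-1}(u_*+b_m)$, and slide by $\theta(z)z$.
2. Repeat $J(z)$ times: double the tail edges preceding $u_*$, then make $L_m^2$ slides by $-b_m/L_m^2$.
3. Make $L_m^2$ further slides by $-b_m/L_m^2$.

After $j$ rounds of step 2, the first tail vertex is $u_*+b_m+2^j\theta(z)z$. It therefore ends at $u_*+L_{m+1}z$. Each older tail vertex $u_*+\zeta$ preceding $u_*$ ends at $u_*+2^{J(z)}\zeta$.

For $\mathrm{Insert}_m$, regard $P$ as an $(m-1)$-path with base $u_*=o+a_m$. Append $z_{m,k},\dots,z_{m,1}$, and exchange the output for $o''$. This produces the path $P''$ of (4). Call $\mathrm{Insert}_{m-1}$ to reach $\langle P'',P\rangle$, and apply Lemma 7.

**The main run.** Fix a unit vector $e_0\in V$. Feed $Ae_0$, and steer from the resulting state to itself. The path is now $[e_0;0;\emptyset]$.

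Stage $m=1,2,\dots$ starts from a path $[e_0;m-1;\mathbf u]$. If $m\ge3$, append the $n_m$ directions $z'_{m,i}$ with base $0$. Then call $\mathrm{Push}_{m-1}(e_0+a_m)$, and regard the result as an $m$-path.

**Lemma 8.** *For $1-q$ below an absolute constant, the main run is well defined. Its steps are forced, its iterates are bounded, and its newcomers are affordable. Its model order is at least $t/(\log t)^b$ for all large $t$, with $b$ absolute.*

**Proof.** *The paths are valid.* Every displacement used at level $m-1$ is orthogonal to $\omega,Z_1,\dots,Z_{m-1}$ and has norm at most $1/100$. Between slides, each vertex is within $1.01$ of its nominal version. During a slide this distance is at most $1.01+\sqrt2<3$. It remains to check steepness.

In $\mathrm{Push}_m$, the moving nominal vertex is $(1-s)a_m+s\bar u$ with $s\in[0,1]$. Let $y$ be a combination of the nominal tail, with coefficient $c_0$ on this vertex. Projecting along $a_m$ and orthogonally to it gives

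$$(1-s)|c_0|\le\frac{\|y\|}{L_m},\qquad s|c_0|+\sum_{i\ge1}|c_i|\le\frac{10\|y\|}{L_{m+1}}.$$

Adding these shows that the list is $10/L_m$-steep.

In $\mathrm{Append}_m$, the tail vertices preceding the base differ from it by mutually orthogonal vectors. These vectors are also orthogonal to the rest of the nominal tail. The moving one has length at least $L_m$, and the older ones have lengths at least $L_m,2L_m,4L_m,\dots$. By (S), the steepness constant is at most $10/L_{m+1}+8/L_m\le10/L_m$. At the end of stage $m$, the appended vertices have lengths at least $L_{m+1},2L_{m+1},\dots$, so the result is an $m$-path.

*The vectors are affordable.* Each displacement is $\theta(z)z$, or $-b_m/L_m^2$, or $L_{m+1}^{-2}$ times one of

$$a_{m+1}-a_m,\qquad a_{m+1}+b_{m+1}-a_m,\qquad b_{m+1}-a_m-e_0.$$

Each output is a unit vector of $V$ plus at most one displacement. Thus all outputs are affordable.

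Now consider the new edge $v$ in a call of $\mathrm{Insert}_m$. The call comes from $\mathrm{Insert}_{m+1}$, $\mathrm{Append}_{m+1}$ or $\mathrm{Push}_{m+1}$. The edge involves only the last vertex before the tail and the first two vertices after that.

In $\mathrm{Append}_{m+1}$, the second of those two vertices has been doubled only during the current call. In $\mathrm{Push}_{m+1}$, it is a base, a most recently appended vertex, or a target of $\mathrm{Push}_{m+2}$. Consequently $v$ is a signed sum of at most ten outputs and at most ten vectors of length at most $2^{J}L_{m+3}$. Each of the latter is parallel to some $a_i$ or $b_i$ with $i\le m+3$, or to a fresh direction of level at most $m+2$. Here $J$ is the largest value of $J(z)$ at levels up to $m+2$.

For $m\ge1$ we have $J\le L_m/8$ and $L_{m+3}\le2^{L_m/20}$. So these lengths are at most $2^{L_m/5}$, and the corresponding generators have norm at least $2^{-L_m/5}$. Since $d_m\le2^{-L_m/2}$, the vector $d_mv$ is affordable and has norm at most $1$.

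At level zero, including $\mathrm{Push}_0$, the same description involves only finitely many directions and bounded lengths. The edges fed there are therefore affordable too. This verifies the hypotheses of Lemmas 5–7 with absolute bounds. The iterates displayed in those lemmas and at level zero are then bounded.

*Counting steps.* Let $T_m$ bound the duration of $\mathrm{Insert}_m$ and $\mathrm{Push}_m$. The definitions give $T_m=O(L_m^4T_{m-1})$. Since $\prod_{i\le m}L_i\le L_m^2$, we get $T_m=L_m^{O(1)}$. Each append in stage $m$ of the main run thus takes $L_m^{O(1)}$ steps, and it permanently adds one vertex.

The dictionary always contains a path with at least that many edges. At a time $t$ in stage $m\ge4$, we therefore have $M_t\ge t/L_m^{O(1)}-O(m)$. Moreover $t\ge n_{m-1}$, so

$$L_m=L_{m-3}^8\le(\log_2t)^{16}.\qquad∎$$

### C.5 Proof of Theorem 2

**The kernel.** List the generators $g_1,g_2,\dots$ in order of decreasing norm. By (2), $\|g_j\|$ decays faster than every power of $j$. Let $\varphi_j$ be a fixed smooth bump of height one, rescaled to have support in $(1/(j+1),1/j)$. Its derivative of order $l$ is $O(j^{2l})$. Hence

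$$\Theta(s)=\sum_j\varphi_j(s)g_j$$

is a $C^\infty$ curve through all the generators.

Let $\varrho$ bound the number of generators in a newcomer, and put $p=2\varrho$. Define

$$\Psi(x)=c_0\sum_{i=1}^{\varrho}x_{2i-1}\Theta(x_{2i}),$$

with $c_0>0$ so small that $\|\Psi\|\le1/2$ on $\mathcal X$. There is an absolute $\Lambda\ge1$ such that $\pm v/\alpha\in\Psi(\mathcal X)$ for every newcomer $v$ and every $\alpha\ge\Lambda$.

Adjoin a unit vector $\phi_0$ orthogonal to $\mathcal E$, and set

$$\phi(x)=\sqrt{1-\|\Psi(x)\|^2}\,\phi_0+\Psi(x),\qquad\kappa(x,x')=\langle\phi(x),\phi(x')\rangle.$$

This kernel is $C^\infty$, has unit diagonal, and is at least $1/2$. Its reproducing kernel Hilbert space is isometric to the closed span of $\phi(\mathcal X)$.

**The stream.** Measure functions in units of $\epsilon$, and put $\alpha=\eta/(100\epsilon)$. If $c$ is small, then $\alpha\ge\Lambda$.

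First feed $-20\alpha\phi_0$, noting that $\phi_0=\phi(0)$. Then replace each newcomer $v$ of the main run by $\pm\alpha\phi(x)$, where $\Psi(x)=\pm v/\alpha$. With either sign, this vector equals $v$ modulo $\phi_0$. So, while $\phi_0$ remains in the dictionary, all residuals agree with those of the main run.

Use the plus sign for newcomers that survive. Every other newcomer is the first deletion of its step in the main run. For those, use the minus sign exactly when $F=\langle f,\phi_0\rangle$ exceeds $-20\alpha$.

Each step replaces $F$ by $qF\pm\alpha'$ with $\alpha'\in[0.8\alpha,\alpha]$. Surviving newcomers occur at most two in a row and are followed by at least ten steering steps. The sign rule returns $F$ to $[-21\alpha,-18.9\alpha]$ during those steps and keeps it there until the next survivor. Hence $F\in[-21\alpha,-16\alpha]$ throughout.

Suppose a greedy sequence with residual at most $1$ deleted $\phi_0$. By Lemma 1, the remaining weights would be nonnegative, except possibly that of a newcomer with the minus sign. Such a newcomer is still present only if $\phi_0$ was the first deletion, and then its weight is at least $-2\alpha$. The approximation would have $\phi_0$-coordinate at least $-2\alpha$, giving residual at least $14\alpha>1$. So $\phi_0$ is never deleted, and every step remains forced.

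In the original units, the first step uses the label $y=-1/5$. Later steps use $y=f(x)\pm1/100$. Since $\|f\|\le O(\epsilon)+0.21\eta$, these labels lie in $[-1,1]$ when $c$ is small. Lemma 8 now gives part 1.

**Independent samples.** A forced step remains forced, with the same set $I$, under small perturbations of the atoms and of $\tilde f$. Indeed, independence persists and the residuals are continuous. If arbitrarily small perturbations allowed a greedy sequence within budget to leave $I$, one such sequence would recur along a subsequence. It would then be greedy and within budget in the limit, a contradiction.

Hence, for every $n$, there is a nonempty relatively open set of finite streams, of a common length, that lead from $(\emptyset,0)$ to model order at least $n$.

Next we show that the state can be reset. If $y=0$, a gradient step changes the coordinate $s=f(x)$ along $\phi(x)$ to $qs-\eta\ell'(s,0)$. This has modulus at most $q|s|$, because $\eta\le q$. Since $\ell'$ is $1$-Lipschitz in $y$, in general

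$$\|\tilde f\|\le q\|f\|+\eta|y|.$$

Recall that $\|f_t\|\le1/\lambda$, and choose $l$ with $q^l/\lambda<\epsilon/2$. After any $l$ consecutive samples with $|y|<\lambda\epsilon/2$, we have $\|\tilde f\|<\epsilon$. KOMP then returns $(\emptyset,0)$.

A reset followed by one of the streams above has positive probability under any distribution of full support. It reaches model order at least $n$ regardless of the past. Among disjoint blocks of i.i.d. samples, this event occurs almost surely. Intersecting over $n$ proves part 2. ∎

## Appendix D. Proof of Theorem 3

If the newcomer survives Algorithm 1, then

$$\epsilon<\operatorname{res}(\{\phi(x)\})\le\eta C\operatorname{dist}(\phi(x),\mathcal H_D).$$

The atoms present at any time, listed in order of arrival, therefore form a sequence counted by $N(\delta)$. Lemma 3 gives the Gaussian bound. The algorithm returns $\Pi_{\tilde D\setminus I}\tilde f$ for a set $I$ with $\operatorname{res}(I)\le\epsilon$, which is the last assertion. ∎
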